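# Largest Certifiable Interval Uncertainties for Neural Network Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear matrix inequalities (LMIs) can certify that a neural network controller locally stabilizes every plant in a given box of system matrices. This work asks for the certifiable box of largest volume when the nominal plant, the network and its sector bounds are fixed. The problem is not convex in the interval radii. We show that it is convex in their logarithms, both for the relaxed LMIs of Zhang and Xu and for a variant that is never more conservative. For this variant, the optimal geometric mean of $N$ radii is found within a factor $e^\varepsilon$, $0<\varepsilon\le1$, by solving $O(N^2\varepsilon^{-1}\log^2(2N/\varepsilon))$ convex programs. This count depends neither on the network nor on the numerical data. The variant's optimum is within a factor $\pi/2$ of the optimum for the exponentially large vertex LMI, and approximating the latter within any smaller constant is NP-hard. We also show that log-convexity fails for the vertex LMI, and that maximizing a sum of positive powers of the radii is NP-hard for all of these LMIs.

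## I. Introduction

The stability of a Neural Network Control System (NNCS) can be certified by describing its activation functions with quadratic constraints and solving a Linear Matrix Inequality (LMI) [1], [2]. Zhang and Xu [3] developed this approach for plants with interval matrix uncertainties. They gave a condition with one LMI per vertex of the uncertainty box, and three equivalent relaxations of polynomial size that extend the classical tests in [4]–[6]. All four conditions take the box as given.

A designer often faces the inverse question: how accurately must each entry of the model be known? Enlarging a box of prescribed shape requires only a bisection. Choosing the shape is harder, because accuracy in one entry can be traded for tolerance in another, and the radii multiply the other unknowns in the LMIs. In this work, we look for the certifiable box of largest volume.

Several earlier results bear on this problem. Lanzon [7] optimized performance weights in $\mu$-synthesis. Ogura, Kishida and Lam [8] tuned parameters globally by geometric programming, for positive linear systems. Sezginer and Overton [9] proved that a diagonally scaled norm is convex in the logarithms of the scalings, which is the linear precursor of our convexity theorem. Weber and Sra [10] obtained global rates for convex-concave iterations on geodesically convex problems. Their rates involve a smoothness constant and the radius of a level set, and ours involves neither. For this we borrow the strategy of Linial, Samorodnitsky and Wigderson [11], who precede Sinkhorn's matrix scaling with an assignment problem. We are not aware of an earlier polynomial bound on the number of convex programs needed for the present problem, even for general linear plants without a network.

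This work makes three contributions, all for a fixed nominal plant, network and sector bounds:

1. The radii certified by each relaxed LMI form a log-convex set. This is false for the vertex LMI.
2. For a variant of the relaxed LMIs, a box of globally optimal volume is approximated by a number of convex programs that depends only on the number of uncertain entries and on the accuracy. The variant is never more conservative than the relaxations in [3], and it is equivalent to them when the input matrix is known.
3. In terms of the geometric mean of the radii, this optimum is within $\pi/2$ of the optimum for the vertex LMI. No polynomial-time method achieves a smaller constant unless P = NP. The upper bound comes from the matrix cube theorem [5], and the lower bound uses the hard instances of [12], [13].

Section II states the problem. Section III proves log-convexity, and Section IV presents the algorithm. Section V contains the hardness results, Section VI gives two analytical examples, and Section VII concludes.

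*Notation:* The symbols $|\cdot|$ and $\le$ act entrywise. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. For a random variable, $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. For $X_0,X_1\succ0$ and $0<\theta<1$, the parallel sum and the weighted geometric mean are
$$X_0:X_1=(X_0^{-1}+X_1^{-1})^{-1},\qquad X_0\#_\theta X_1=X_0^{1/2}(X_0^{-1/2}X_1X_0^{-1/2})^\theta X_0^{1/2}.$$
Both act blockwise on block diagonal matrices.

## II. Preliminary

### A. Problem statement

Consider the discrete-time system
$$x^+=Ax+Bu,\qquad [A\;\,B]=[A_0\;\,B_0]+\Delta,\qquad |\Delta|\le R=[A_r\;\,B_r],\tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The controller is a feedforward network that maps $x=0$ to $u=0$. Let $v,w\in\mathbb R^{n_\phi}$ collect the inputs and outputs of its neurons, measured from their values at $x=0$. Then
$$v=N_{vx}x+N_{vw}w,\qquad u=N_{uw}w,$$
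where $N_{vw}$ is strictly lower triangular.

Let $W_i$ be the rows of the first weight matrix. As in [2], [3], we fix bounds $\bar v_i>0$ and sectors $[\alpha_l,\beta_l]$ such that every neuron satisfies $(\beta_lv_l-w_l)(w_l-\alpha_lv_l)\ge0$ whenever $|W_ix|\le\bar v_i$ for all $i$.

Let $\Omega$ be a set of $N\ge1$ uncertain positions in $[A\;\,B]$, and let $R$ vanish outside $\Omega$. The box has volume $(2\mu(R))^N$, where
$$\mu(R)=\Big(\prod_{(i,j)\in\Omega}R_{ij}\Big)^{1/N}.$$
We study the following problem: *maximize $\mu(R)$ over the radii for which robust stability of (1) can be certified.*

### B. Robust stability certificates

Put $\zeta=(x,w)$, $C=\operatorname{diag}(I_n,N_{uw})$ and $F=[A_0\;\,B_0]C$, so that $C\zeta=(x,u)$. For $P\succ0$ and $\lambda\ge0$, define the symmetric matrix $H=H(P,\lambda)$ by
$$\zeta^\top H\zeta=\|x\|_P^2-2\sum_l\lambda_l(\beta_lv_l-w_l)(w_l-\alpha_lv_l).$$
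Every certificate below includes the constraints
$$W_i^\top W_i\preceq\bar v_i^2P\ \text{ for all }i,\qquad U^\top PU\preceq I.\tag{2}$$
The first keeps the ellipsoid $\mathcal E(P)=\{x:\|x\|_P\le1\}$ in the region where the sectors are valid. The second makes it contain a prescribed set $\{U\xi:\|\xi\|\le1\}$. The setting of [3] is $U=0$.

The condition **(LMI-Vertex)** consists of (2) and
$$(F+\Delta C)^\top P(F+\Delta C)\prec H\tag{3}$$
for every vertex $\Delta$ of the box. By convexity, (3) then holds on the whole box. By [3, Theorem 1], this condition implies that the origin is locally stable, with $\mathcal E(P)$ in its Region Of Attraction (ROA), for every plant in (1).

The relaxed conditions consist of (2) and the following inequalities in additional diagonal matrices $T$ and $S$:
$$\begin{bmatrix}-H+\Gamma^\top T\Gamma&F^\top P&0\\PF&-P&P\\0&P&-S\end{bmatrix}\prec0,\tag{4a}$$
$$D^\top SD\prec T.\tag{4b}$$
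These imply $S\succ0$ and $T\succ0$. We use two choices of the data:

- **(LMI-II):** $\Gamma=I$ and $D=R|C|$.
- **(LMI-IV):** $\Gamma=C$ and $D=R$.

The first is (LMI-II) of [3], after dropping $n$ diagonal entries of $T$ that can be taken arbitrarily small. It is shown in [3] that (LMI-I), (LMI-II) and (LMI-III) of that paper admit the same pairs $(P,\lambda)$. The variant (LMI-IV) places the multipliers on $u$ instead of on $w$. We say that an LMI *certifies* $R$ if it is feasible for $R$.

The next proposition compares these conditions. Its last implication is the rank-two matrix cube theorem of Ben-Tal and Nemirovski [5], whose Gaussian argument we include for completeness.

**Proposition 1.** *Fix $(P,\lambda)$. Then*
$$\text{(LMI-II) for }R\ \Rightarrow\ \text{(LMI-IV) for }R\ \Rightarrow\ \text{(LMI-Vertex) for }R\ \Rightarrow\ \text{(LMI-IV) for }\tfrac2\pi R.$$
*If $B_r=0$, the first implication is an equivalence.*

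*Proof:* Define
$$q(\zeta,p)=\zeta^\top H\zeta-2p^\top F\zeta+p^\top P^{-1}p.$$
By a Schur complement, (3) holds on the box if and only if
$$q(\zeta,p)>2|p|^\top R|C\zeta|\quad\text{for all }(\zeta,p)\ne0.\tag{5}$$
By Lemma 3 in the Appendix, (4) is solvable if and only if every nonzero centered Gaussian vector $(\zeta,p)$ satisfies
$$\mathbb E\,q(\zeta,p)>2\sum_{i,j}D_{ij}\|p_i\|_{L^2}\|(\Gamma\zeta)_j\|_{L^2}.\tag{6}$$

By the triangle inequality in $L^2$, the right side of (6) for (LMI-IV) is at most that for (LMI-II). The two agree when $B_r=0$. This proves the first implication and the final claim. Gaussian vectors supported on a line turn (6) into (5), which proves the second implication.

For standard jointly Gaussian variables with correlation $\varrho$,
$$\mathbb E|XY|=\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)\ge\tfrac2\pi.$$
Taking expectations in (5) therefore proves the third implication. ∎

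## III. Log-convexity of the certified radii

The certified radii need not form a convex set. For example, take $A_0=0\in\mathbb R^{2\times2}$, $B=0$, $U=0$, a network with zero weights, and uncertain off-diagonal entries of $A$. Stability requires $R_{12}R_{21}<1$, and a diagonal $P$ certifies every such box. This set does become convex in logarithmic coordinates. We show that the same holds for the relaxed LMIs in general.

Let $\Lambda=\operatorname{diag}(\lambda)$. For a given $\Gamma$, let $\mathcal K$ be the set of tuples $\Theta=(P,\Lambda,T,S,\sigma)$ with positive definite components that satisfy (4a) and
$$\sigma W_i^\top W_i\preceq\bar v_i^2P\ \text{ for all }i,\qquad U^\top PU\preceq\sigma I.\tag{7}$$
Here $\Lambda,T,S$ are diagonal and $\sigma$ is a scalar. Dividing a tuple by $\sigma$ recovers (2) and does not affect (4). The set $\mathcal K$ does not depend on $R$.

**Proposition 2.** *Every solution of (4) has $\lambda>0$. The set $\mathcal K$ is a convex cone, and it is closed under the componentwise operations $\Theta_0:\Theta_1$ and $\Theta_0\#_\theta\Theta_1$.*

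*Proof:* Put
$$y_l=\tfrac12(\beta_l-\alpha_l)v_l,\qquad z_l=w_l-\tfrac12(\alpha_l+\beta_l)v_l.$$
Then $(\beta_lv_l-w_l)(w_l-\alpha_lv_l)=y_l^2-z_l^2$. By the Schur complement of the block $-P$, (4a) says that
$$\|F\zeta+d\|_P^2+\|y\|_{2\Lambda}^2+\|\Gamma\zeta\|_T^2<\|x\|_P^2+\|z\|_{2\Lambda}^2+\|d\|_S^2$$
for all $(\zeta,d)\ne0$. The map $(x,w)\mapsto(x,z)$ is invertible because $N_{vw}$ is strictly lower triangular. Hence $(F\zeta+d,y,\Gamma\zeta)=G(x,z,d)$ for a matrix $G$ that does not depend on $\Theta$, and (4a) is equivalent to
$$G^\top\operatorname{diag}(P,2\Lambda,T)\,G\prec\operatorname{diag}(P,2\Lambda,S).\tag{8}$$
This forces $\Lambda\succ0$. The constraints (7) and (8) are linear and homogeneous in $\Theta$, so $\mathcal K$ is a convex cone. Each has the form required by Lemma 4 in the Appendix, which gives the two closure properties. ∎

**Theorem 1.** *Fix one of (LMI-I)–(LMI-IV). Suppose that it certifies $R^0$ and $R^1$ with Lyapunov matrices $P_0$ and $P_1$. Then, for $0<\theta<1$, it certifies*
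$$R^\theta_{ij}=(R^0_{ij})^{1-\theta}(R^1_{ij})^\theta$$
*with $P_\theta=P_0\#_\theta P_1$. The ROA estimates satisfy*
$$\operatorname{vol}\mathcal E(P_\theta)=(\operatorname{vol}\mathcal E(P_0))^{1-\theta}(\operatorname{vol}\mathcal E(P_1))^\theta.$$

*Proof:* It suffices to treat (LMI-II) and (LMI-IV). Let $\Theta_0,\Theta_1$ be the two solutions, with $\sigma=1$. By Proposition 2, $\Theta_\theta=\Theta_0\#_\theta\Theta_1$ satisfies (2) and (4a).

Inequality (4b) says that the nonnegative matrix $\tilde D=S^{1/2}DT^{-1/2}$ has norm less than one. We have $D^\theta_{ij}\le(D^0_{ij})^{1-\theta}(D^1_{ij})^\theta$, with equality for (LMI-IV) and by Hölder's inequality for (LMI-II). The arithmetic-geometric mean inequality gives
$$0\le\tilde D^\theta\le(1-\theta)\tilde D^0+\theta\tilde D^1.$$
The spectral norm is monotone on nonnegative matrices, so $\|\tilde D^\theta\|<1$. Finally, $\det P_\theta=(\det P_0)^{1-\theta}(\det P_1)^\theta$. ∎

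**Remark 1.** The objective $\log\mu(R)$ is linear in the variables $\log R_{ij}$. Thus every local maximum with positive radii is global. Theorem 1 also describes the shrinking of the ROA estimates observed in [3]: the logarithm of the largest certified ROA volume is concave in the logarithms of the radii.

## IV. Computing the largest box

Theorem 1 does not bound the effort needed to find the optimum, since the logarithms of the radii and multipliers have no prior bounds. In this section, we obtain such a bound from closure under parallel sums.

We use (LMI-IV) and assume that it certifies $R=0$, so that $\mathcal K\ne\emptyset$. Let $\mu^*\in(0,\infty]$ be the supremum of $\mu(R)$ over the certified radii.

### A. Elimination of the radii

Let $r_i$ and $c_j$ be the fractions of the positions of $\Omega$ that lie in row $i$ and column $j$. They are multiples of $1/N$, and $\sum_ir_i=\sum_jc_j=1$. Put
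$$\mathcal I=\{i:r_i>0\},\qquad\mathcal J=\{j:c_j>0\},\qquad\nu=|\mathcal I|+|\mathcal J|\le2N.$$
In this section, $i$ ranges over $\mathcal I$ and $j$ over $\mathcal J$. For $\Theta\in\mathcal K$ with $T=\operatorname{diag}(t)$ and $S=\operatorname{diag}(s)$, define
$$\Phi(\Theta)=\sum_jc_j\log t_j-\sum_ir_i\log s_i,\qquad\Phi^*=\sup_{\mathcal K}\Phi.$$
Let $R(\Theta)$ be the matrix supported on $\Omega$ with entries
$$R(\Theta)_{ij}=\frac1N\sqrt{\frac{t_j}{r_ic_js_i}}.\tag{9}$$

**Lemma 1.** *Let $\Theta\in\mathcal K$. Every $R$ supported on $\Omega$ that satisfies (4b) has $\mu(R)<\mu(R(\Theta))$. Moreover, $\theta R(\Theta)$ satisfies (4b) for every $0<\theta<1$. Consequently,*
$$\log\frac{\mu^*}{\mu(R(\Theta))}=\frac{\Phi^*-\Phi(\Theta)}2.\tag{10}$$

*Proof:* The vectors $(\sqrt{r_i})$ and $(\sqrt{c_j})$ have unit length. If $\|\tilde D\|<1$, then
$$\frac{\mu(R)}{\mu(R(\Theta))}\le\frac1N\sum_\Omega\frac{R_{ij}}{R(\Theta)_{ij}}=\sum_\Omega\sqrt{r_i}\,\tilde D_{ij}\sqrt{c_j}<1.$$
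For $R=R(\Theta)$, the Cauchy–Schwarz inequality gives
$$a^\top\tilde Db=\frac1N\sum_\Omega\frac{a_i}{\sqrt{r_i}}\frac{b_j}{\sqrt{c_j}}\le\|a\|\|b\|,$$
so $\|\tilde D\|\le1$. Finally, $\log\mu(R(\Theta))-\Phi(\Theta)/2$ depends only on $\Omega$. ∎

### B. A global optimality test

The function $\Phi$ is a difference of concave functions. At a point $\Theta\in\mathcal K$, consider the convex program
$$\eta(\Theta)=\sup\Big\{\sum_jc_j\log\frac{t'_j}{t_j}\ :\ \Theta'\in\mathcal K,\ \ \sum_ir_i\frac{s'_i}{s_i}\le1\Big\}.\tag{11}$$
It is a determinant maximization problem with LMI constraints. Since $\Theta$ is feasible, $\eta(\Theta)\ge0$. By Jensen's inequality, every feasible $\Theta'$ satisfies
$$\Phi(\Theta')-\Phi(\Theta)\ge\sum_jc_j\log(t'_j/t_j).\tag{12}$$
The following converse is the main step. It shows that a small value of (11) certifies global near-optimality.

**Proposition 3.** *Let $\Theta\in\mathcal K$ and $0<\gamma\le1/(2N)$. If $\eta(\Theta)\le2\gamma^2$, then*
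$$\Phi^*-\Phi(\Theta)\le2\nu\gamma\log(2e/\gamma).$$

*Proof:* Fix any $\tilde\Theta\in\mathcal K$. The proof has three steps: i) we write $\Phi(\tilde\Theta)-\Phi(\Theta)$ as an integral; ii) we bound the integrand by $\gamma$; iii) we bound it by a function that decays exponentially away from $\nu$ points.

i) Put $a_j=\log(\tilde t_j/t_j)$, $b_i=\log(\tilde s_i/s_i)$ and $\psi(a)=e^a/(1+e^a)$. For $\tau\in\mathbb R$, define
$$f_1(\tau)=\sum_jc_j\psi(a_j-\tau),\qquad f_2(\tau)=\sum_ir_i\psi(b_i-\tau),\qquad g=f_1-f_2.$$
We have $\int_{\mathbb R}(\psi(a-\tau)-\psi(-\tau))\,d\tau=a$, and both sets of weights sum to one. Hence
$$\int_{\mathbb R}g(\tau)\,d\tau=\Phi(\tilde\Theta)-\Phi(\Theta).\tag{13}$$

ii) Fix $\tau$ and $h>0$. By Proposition 2,
$$\Theta'=\Theta+(e^h-1)\big(\Theta:(e^{-\tau}\tilde\Theta)\big)\in\mathcal K.$$
Its multipliers satisfy
$$t'_j/t_j=1+(e^h-1)\psi(a_j-\tau),\qquad s'_i/s_i=1+(e^h-1)\psi(b_i-\tau).$$
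After division by $1+(e^h-1)f_2(\tau)$, the tuple $\Theta'$ is feasible in (11). For $0\le f\le1$, concavity and Hoeffding's lemma give
$$hf\le\log(1+(e^h-1)f)\le hf+h^2/8.$$
Therefore $\eta(\Theta)\ge hg(\tau)-h^2/8$. If $g(\tau)>0$, the choice $h=4g(\tau)$ gives $\eta(\Theta)\ge2g(\tau)^2$. Thus $g(\tau)\le\gamma$ for every $\tau$.

iii) Let $d(\tau)$ be the distance from $\tau$ to the nearest of the $\nu$ numbers $a_j,b_i$, and put
$$g_0(\tau)=\sum_{j:\,a_j>\tau}c_j-\sum_{i:\,b_i>\tau}r_i.$$
The number $\psi(a)$ differs from the indicator of $a>0$ by at most $e^{-|a|}$. Hence $|g-g_0|\le2e^{-d}$.

Suppose that $2e^{-d(\tau)}<\gamma$. By step ii), $g_0(\tau)<2\gamma\le1/N$. Since $g_0(\tau)$ is an integer multiple of $1/N$, we get $g_0(\tau)\le0$, and so $g(\tau)\le2e^{-d(\tau)}$. Thus $g\le\min\{\gamma,2e^{-d}\}$ everywhere, and
$$\int_{\mathbb R}g(\tau)\,d\tau\le\nu\int_{\mathbb R}\min\{\gamma,2e^{-|\tau|}\}\,d\tau=2\nu\gamma\log(2e/\gamma).$$
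Combine this with (13) and take the supremum over $\tilde\Theta$. ∎

### B′. Initialization

For $(i,j)\in\mathcal I\times\mathcal J$, the number
$$\kappa_{ij}=\sup\{t_j:\Theta\in\mathcal K,\ s_i=1\}\in(0,\infty]\tag{14}$$
is the value of a semidefinite program. It is the squared certified margin when entry $(i,j)$ alone is uncertain. Consider the linear program
$$\max_{a,b}\ \sum_jc_ja_j-\sum_ir_ib_i\quad\text{s.t.}\quad a_j-b_i\le\log\kappa_{ij},\ \ (i,j)\in\mathcal I\times\mathcal J.\tag{15}$$
For a feasible pair $(a,b)$, (14) allows us to choose $\Theta^{ij}\in\mathcal K$ with $s_i=e^{b_i}$ and $t_j\ge e^{a_j}/2$. With inverses taken componentwise, set
$$\Theta^0=\sum_j\Big(\sum_i(\Theta^{ij})^{-1}\Big)^{-1}.\tag{16}$$

**Lemma 2.** *Problem (15) is bounded if and only if $\Phi^*<\infty$. If $(a,b)$ is optimal, then $\Theta^0\in\mathcal K$ and $\Phi^*-\Phi(\Theta^0)\le2\log\nu$.*

*Proof:* Every $\Theta\in\mathcal K$ gives the feasible point $(\log t,\log s)$. Hence $\Phi^*$ is at most the value of (15).

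Conversely, let $(a,b)$ be feasible. Proposition 2 gives $\Theta^0\in\mathcal K$. The $j$-th term of (16) has $t_j\ge e^{a_j}/(2|\mathcal I|)$, and it has $s_i\le e^{b_i}$ for every $i$. Therefore $t^0_j\ge e^{a_j}/(2|\mathcal I|)$ and $s^0_i\le|\mathcal J|e^{b_i}$ for all $i,j$. It follows that
$$\Phi(\Theta^0)\ge\sum_jc_ja_j-\sum_ir_ib_i-\log(2|\mathcal I||\mathcal J|).$$
Since $2|\mathcal I||\mathcal J|\le\nu^2$, both claims follow. ∎

### C. The algorithm

For $0<\varepsilon\le1$, let $\gamma_\varepsilon\in(0,1)$ be the solution of $\nu\gamma\log(2e/\gamma)=\varepsilon$. It is unique because the left side increases on $(0,1)$.

> **Algorithm 1.**
> 1. Solve (14) and (15). If (15) is unbounded, report $\mu^*=\infty$. Otherwise form $\Theta^0$ by (16) and set $k=0$.
> 2. Solve (11) at $\Theta^k$ and put $\gamma_k=\sqrt{\eta(\Theta^k)/2}$.
> 3. If $\gamma_k\le\min\{1/(2N),\gamma_\varepsilon\}$, return $R(\Theta^k)$.
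> 4. Otherwise let $\Theta^{k+1}$ be any feasible point of (11) with objective at least $\eta(\Theta^k)/2$. Increase $k$ and go to step 2.

**Theorem 2.** *Suppose that (LMI-IV) certifies $R=0$, and let $0<\varepsilon\le1$. Algorithm 1 decides whether $\mu^*$ is finite. If it is, the algorithm stops after at most*
$$8N^2\log\nu+\frac{32\nu^2}{\varepsilon}\log^2\frac{5\nu}{\varepsilon}$$
*updates. Its output $R$ satisfies $\mu(R)\ge e^{-\varepsilon}\mu^*$, and (LMI-IV) certifies $\theta R$ for every $0<\theta<1$. The total number of convex programs, including the initialization, is $O(N^2\varepsilon^{-1}\log^2(2N/\varepsilon))$.*

*Proof:* Correctness follows from Lemmas 1 and 2 and Proposition 3. The initialization uses at most $2N^2+1$ programs. If $\Phi^*<\infty$, then (12) shows that every $\gamma_k$ is finite and that update $k$ increases $\Phi$ by at least $\gamma_k^2$.

By Lemma 2, at most $8N^2\log\nu$ updates have $\gamma_k>1/(2N)$. Every other update satisfies
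$$2^l\gamma_\varepsilon<\gamma_k\le\min\{2^{l+1}\gamma_\varepsilon,\,1/(2N)\}$$
for some integer $l\ge0$. At the first update with a given $l$, Proposition 3 gives $\Phi^*-\Phi(\Theta^k)\le2^{l+2}\varepsilon$. Each update with this $l$ gains more than $4^l\gamma_\varepsilon^2$, so there are at most $2^{2-l}\varepsilon/\gamma_\varepsilon^2$ of them. The sum over $l$ is
$$\frac{8\varepsilon}{\gamma_\varepsilon^2}=\frac{8\nu^2}{\varepsilon}\log^2\frac{2e}{\gamma_\varepsilon}.$$
Finally, $\log(2e/\gamma)\le2/\sqrt\gamma$ on $(0,1)$. Hence $\gamma_\varepsilon\ge(\varepsilon/2\nu)^2$ and $\log(2e/\gamma_\varepsilon)\le2\log(5\nu/\varepsilon)$. ∎

**Remark 2.** Theorem 2 counts convex programs, each of size polynomial in $n$, $m$ and $n_\phi$. It does not bound their bit complexity. If all uncertain entries lie in one row, the constraint in (11) only normalizes $\Theta'$, so a single instance of (11) gives the global optimum. If $\Omega$ is a full block, (9) shows that radius matrices of rank one approach the optimum.

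## V. Limits of tractability

Let $\mu_V$ be the supremum of $\mu(R)$ over the radii certified by (LMI-Vertex). The following theorem compares it with $\mu^*$. The hardness proof must exclude large boxes of every shape, with every Lyapunov matrix.

**Theorem 3.** *If $R=0$ is certified, then $\mu^*\le\mu_V\le\frac\pi2\mu^*$. For every constant $1\le c<\pi/2$, approximating $\mu_V$ within a factor $c$ is NP-hard. This holds even for $U=0$, one hidden ReLU layer with sectors $[0,1]$, and uncertainty only in $B$.*

*Proof:* The inequalities follow from Proposition 1. For the hardness claim, fix a rational $0<\epsilon\le1/10$, and let $M\in\mathbb Q^{n\times n}$ be an orthogonal projection as in Lemma 5 in the Appendix. We construct an NNCS and then treat the two cases of that lemma.

i) *Construction.* Put $\rho=1-\epsilon^2/(100n^3)$. Take $A=0$ and $B_0=\rho I$, let all $n^2$ entries of $B$ be uncertain, and use the controller
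$$u=M\big(\operatorname{ReLU}(Mx)+\operatorname{ReLU}(-Mx)\big).$$
Take $\bar v_i=1$ and $U=0$. Then (2) can always be met by scaling $(P,\lambda)$.

Split $\lambda$ and the variable $z$ of Proposition 2 according to the two groups of neurons, and put $L=\frac12\operatorname{diag}(\lambda^++\lambda^-)$. Since $u=M(z^++z^-)$, condition (3) becomes
$$\|BM(z^++z^-)\|_P^2+\|Mx\|_L^2<\|x\|_P^2+\|z\|_{2\Lambda}^2\tag{17}$$
for all $(x,z)\ne0$.

ii) *Case (b): a large box is certified.* Put $b=2/\pi+2\epsilon\in(1/2,1)$, and let every radius equal $\delta=(1-\rho)/(nb)$. For a unit vector $\xi$ in the range of $M$ and any $B$ in the box,
$$\|MB\xi\|^2\le\rho^2+2\delta\|\xi\|_1^2+n^2\delta^2\le1-\frac{2\epsilon(1-\rho)}b+(1-\rho)^2(1+b^{-2})<1.$$
Thus $\|MBM\|<1$ on the box. Since $\|z^++z^-\|^2\le2\|z\|^2$, (17) holds with $\Lambda=I$ and $P=M+\epsilon'I$ for small $\epsilon'>0$. Hence
$$\mu_V\ge\frac{1-\rho}{n(2/\pi+2\epsilon)}.\tag{18}$$

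iii) *Case (a): every certified box is small.* Suppose that $B_r$ is certified. Setting $z=0$ in (17) gives $MLM\prec P$. Setting $x=0$ and $z^\pm=\xi/2$ then gives $L\succ0$ and $\|MBM\xi\|_L<\|\xi\|_L$ for $\xi\ne0$. Define
$$\hat M=L^{1/2}ML^{-1/2},\qquad\hat R=L^{1/2}B_rL^{-1/2}.$$
The entries of $\hat R$ and of $B_r$ have the same geometric mean, and
$$\|\hat M(\rho I+\Delta)\hat M\|<1\quad\text{whenever }|\Delta|\le\hat R.\tag{19}$$

We first show that $\hat M$ is close to $M$. Being idempotent, $\hat M$ has the form $\begin{bmatrix}I&K\\0&0\end{bmatrix}$ in an orthonormal basis. Taking $\Delta=0$ in (19) gives
$$\|\hat M-\hat M^\top\|=\|K\|=\sqrt{\|\hat M\|^2-1}<\omega,\qquad\omega=\sqrt{\rho^{-2}-1}.$$
With $h=\sqrt{L_{ii}/L_{jj}}$, we have
$$|\hat M_{ij}-M_{ij}|=|M_{ij}||h-1|\le|M_{ij}||h-h^{-1}|=|\hat M_{ij}-\hat M_{ji}|<\omega.$$
Therefore $\|\hat M-M\|\le n\omega$.

Let $\chi\in\{-1,1\}^n$ satisfy $M\chi=\chi$, and put $\xi=\hat M\chi$ and $\xi'=\hat M^\top\xi$. Since $\|\hat M\|\le2$ and $\omega^2\le8(1-\rho)$, both vectors lie within distance $3n^{3/2}\omega\le\epsilon$ of $\chi$. Choose $\Delta_{ij}=\hat R_{ij}\operatorname{sign}(\xi'_i\xi_j)$. Then (19) and $\hat M\xi=\xi$ give
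$$\|\xi\|^2>\xi^\top\hat M(\rho I+\Delta)\hat M\xi=\rho\|\xi\|^2+|\xi'|^\top\hat R|\xi|.$$
Hence $(1-\epsilon)^2\sum_{i,j}\hat R_{ij}<(1-\rho)(1+\epsilon)^2n$. The arithmetic-geometric mean inequality yields
$$\mu_V\le\frac{1-\rho}{n}\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^2.\tag{20}$$
The ratio of the bounds (18) and (20) tends to $\pi/2$ as $\epsilon\to0$. ∎

The geometric mean is the limit of the power means as the exponent tends to zero. The next result shows that every positive exponent leads to a hard problem, even for the relaxed LMIs.

**Proposition 4.** *Fix $p>0$, $0<\epsilon<1$, and any one of the five LMIs. It is NP-hard to approximate the supremum of $\sum_\Omega R_{ij}^p$ over the certified radii within a factor $N^{1-\epsilon}$.*

*Proof:* Consider a graph with $N$ vertices, adjacency matrix $E$ and independence number $a$. Put $K=N^{\lceil1/p\rceil}$ and
$$x_1^+=\operatorname{diag}(\delta)x_2,\qquad x_2^+=(I+KE)x_1,\qquad|\delta_i|\le d_i.$$
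Take $B=0$, $U=0$ and a network with zero weights.

If $d$ is certified, the nonnegative matrix $\operatorname{diag}(d)(I+KE)$ has spectral radius less than one. So do its principal submatrices. Hence $d_i<1$ for every vertex, and $K^2d_id_j<1$ for every edge. The vertices with $d_i\ge1/K$ are therefore independent, and $\sum_id_i^p\le a+1$.

Conversely, let $d_i=1/2$ on a maximum independent set and $d_i=0$ elsewhere. Then $A_0+A_r$ is nonnegative and Schur stable, so it has a diagonal Lyapunov matrix [14]. That matrix works for every $A$ with $|A|\le A_0+A_r$, so (LMI-Vertex) certifies $d$. By Proposition 1, all five LMIs certify $2d/\pi$.

The supremum thus lies between $\pi^{-p}a$ and $2a$. The claim follows because, for every $0<\epsilon'<1$, approximating $a$ within $N^{1-\epsilon'}$ is NP-hard [15]. ∎

## VI. Examples

Both examples use $U=0$ and can be checked by hand.

### A. The vertex LMI is not log-convex

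Take $B=0$, a network with zero weights, and states $x_0\in\mathbb R$ and $x_1,x_2\in\mathbb R^3$ with
$$x_1^+=\delta x_0,\qquad x_2^+=g^{-1}V^\top Vx_1,\qquad x_0^+=\delta'^\top x_2,$$
$$V=\begin{bmatrix}-1&1&3\\3&1&-1\end{bmatrix},\qquad g=64700.$$
Let $|\delta|\le(36,120,25)$ and $|\delta'|\le(25,120,36)$, and put $\Pi=\operatorname{diag}(6/5,5/6)$. At the vertices, $V\delta$ equals
$$\pm(159,203),\quad\pm(9,253),\quad\pm(231,-13),\quad\text{or}\quad\pm(81,37).$$
Thus $\|V\delta\|_\Pi^2<64679<g$. The vectors $V\delta'$ are the same with their coordinates exchanged, so $\|V\delta'\|_{\Pi^{-1}}^2<g$. For small $\epsilon>0$, define
$$P_1=g^{-1}V^\top\Pi V+\epsilon I,\qquad P_2^{-1}=g^{-1}V^\top\Pi^{-1}V+\epsilon I.$$
Then $\delta^\top P_1\delta<1$ and $\delta'\delta'^\top\prec P_2$. A Schur complement gives $VP_2V^\top\preceq g\Pi$, and hence $g^{-2}V^\top VP_2V^\top V\prec P_1$. So a multiple of $\operatorname{diag}(1,P_1,P_2)$ satisfies (LMI-Vertex).

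Replacing $\Pi$ by $\Pi^{-1}$ certifies the box with the two radius vectors exchanged. The geometric mean of the two boxes contains $\delta=\delta'=(30,120,30)$. For this plant, $x_0$ is multiplied by $64800/64700>1$ every three steps. The geometric mean of two boxes certified by (LMI-Vertex) can therefore contain an unstable plant.

### B. Why (LMI-IV) is needed for an uncertain input matrix

Consider the scalar plant $x^+=bu$ with $|b|\le r$, and for $K>0$ the controller
$$u=(K+1)\operatorname{ReLU}(x+1)-K\operatorname{ReLU}(x+1)-1.$$
On $|x|\le1$, both neurons have sector $[1,1]$ and $u=x$.

Every $r<1$ is certified by (LMI-IV). Indeed, take $P=1$, $S=s>1$ and $T=\operatorname{diag}(t_1,t_2)\succ0$ with $sr^2<t_2$ and $t_1+t_2<1$, and then take $\lambda$ large.

For (LMI-II), evaluate (6) on the line spanned by $\zeta=(1,1,1)$, $p=P$. This gives $r<1/(2K+1)$. Hence (LMI-I)–(LMI-III) admit no constant-factor comparison with $\mu_V$ when $B$ is uncertain.

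## VII. Conclusion

We studied the largest uncertainty box that LMIs can certify for an NNCS with fixed nominal data and sector bounds. The relaxed certificates are closed under parallel sums and geometric means. The geometric means make the certified radii log-convex. For (LMI-IV), the parallel sums give a global optimality test and an algorithm whose number of convex programs is independent of the data. The optimal geometric mean of the radii for (LMI-IV) is within $\pi/2$ of that for the vertex LMI, and improving this factor is NP-hard.

## Appendix

**Lemma 3.** *Fix $P\succ0$, $\lambda$, $\Gamma$ and $D\ge0$. Then (4) has a diagonal solution $(T,S)$ if and only if (6) holds for every centered Gaussian vector $(\zeta,p)$ with nonzero covariance.*

*Proof:* Let $Q$ be the matrix of the form $q$, and put $\Sigma=S^{-1}$. By Schur complements and a congruence with $\operatorname{diag}(I,P^{-1})$, (4) is equivalent to
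$$Q\succ\operatorname{diag}(\Gamma^\top T\Gamma,\Sigma),\qquad\begin{bmatrix}T&D^\top\\D&\Sigma\end{bmatrix}\succ0.\tag{21}$$
Write $a_j=\|(\Gamma\zeta)_j\|_{L^2}$ and $b_i=\|p_i\|_{L^2}$. If (21) holds, then $\mathbb Eq>a^\top Ta+b^\top\Sigma b\ge2b^\top Da$, which is (6).

Conversely, suppose that (21) has no solution. Let $\mathcal D$ be the nonempty convex set of diagonal pairs $(T,\Sigma)$ that satisfy its second inequality. Separate the matrices $Q-\operatorname{diag}(\Gamma^\top T\Gamma,\Sigma)$, $(T,\Sigma)\in\mathcal D$, from the open positive definite cone. This gives a nonzero $Y\succeq0$ such that the Gaussian vector with covariance $Y$ satisfies
$$\mathbb Eq\le a^\top Ta+b^\top\Sigma b\quad\text{for all }(T,\Sigma)\in\mathcal D.$$
For $\epsilon>0$, choose
$$T_{jj}=\epsilon+\sum_iD_{ij}\frac{b_i+\epsilon}{a_j+\epsilon},\qquad\Sigma_{ii}=\epsilon+\sum_jD_{ij}\frac{a_j+\epsilon}{b_i+\epsilon}.$$
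This pair lies in $\mathcal D$, because its block matrix is $\epsilon I$ plus one positive semidefinite term for each $(i,j)$. Bounding $a_j$ by $a_j+\epsilon$ and $b_i$ by $b_i+\epsilon$, and letting $\epsilon\to0$, gives $\mathbb Eq\le2b^\top Da$. Thus (6) fails. ∎

**Lemma 4** ([16], [17]). *Let $X_k,Y_k\succ0$ and $G^\top X_kG\preceq Y_k$ for $k=0,1$. Then*
$$G^\top(X_0:X_1)G\preceq Y_0:Y_1,\qquad G^\top(X_0\#_\theta X_1)G\preceq Y_0\#_\theta Y_1.$$
*If both hypotheses are strict, so are the conclusions.*

*Proof:* The parallel sum satisfies
$$\|\xi\|_{Y_0:Y_1}^2=\min_{\xi_0+\xi_1=\xi}\big(\|\xi_0\|_{Y_0}^2+\|\xi_1\|_{Y_1}^2\big).$$
At a minimizer, the right side is at least $\|G\xi_0\|_{X_0}^2+\|G\xi_1\|_{X_1}^2\ge\|G\xi\|_{X_0:X_1}^2$. Under strict hypotheses, the first of these comparisons is strict for $\xi\ne0$. The claim for $\#_\theta$ follows from
$$X_0\#_\theta X_1=\frac{\sin\pi\theta}{\pi}\int_0^\infty\big((\tau X_0):X_1\big)\,\tau^{\theta-2}\,d\tau,$$
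which reduces to a scalar beta integral after simultaneous diagonalization by congruence. ∎

**Lemma 5** ([12]; [13, Theorem 3.1]). *For every $\epsilon>0$, it is NP-hard to distinguish the following two cases for a rational orthogonal projection $M\in\mathbb Q^{n\times n}$:*

*(a) $M\chi=\chi$ for some $\chi\in\{-1,1\}^n$;*

*(b) $\|\xi\|_1^2\le(2/\pi+\epsilon)\,n\|\xi\|^2$ for every $\xi$ in the range of $M$.*

This is the case $r=1$ of the cited theorem, written in counting norms. The matrix constructed in [13, Eq. (6)] is the orthogonal projection onto a subspace defined by rational linear equations.
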